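# On the Price of Nested Pivots in the Pivoted Cholesky Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pivoted Cholesky decomposition never revises a pivot. We show that this alone rules out quasi-optimal trace errors for standard kernels in one spatial dimension. For the Gauss kernel, the jumping Gauss kernel and the kernel $1/(\sigma+|x-y|^2)$ on an interval, every sequence of pivots has, for almost all ranks $m$, a trace error at least $m^c$ times that of the best $m$ pivots. The exponent $c>0$ is absolute, though very small, and a suitable sequence loses only $O(m^3)$. For stationary periodic kernels whose eigenvalues satisfy a regularity condition, a bounded loss is attainable if and only if the decay is algebraic. The proofs rest on a lower bound for products with nested zeros. It extends Beck's theorem on a problem of Erdős from the maximum norm to all $L^q$-means and almost all degrees.

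## 1. Introduction

Low-rank approximations of a positive definite kernel $f$ are commonly built from a few of its sections $f(\cdot,x_j)$. The pivoted Cholesky decomposition adds one section at a time, so that its pivot sets $X_m=\{x_1,\dots,x_m\}$ are nested. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $f$, and let $\tau(X)$ be the trace error left by the pivots $X$. Then
$$
\tau(X_m)\ \ge\ \tau_m^*:=\inf_{|X|=m}\tau(X)\ \ge\ t_m:=\sum_{k>m}\lambda_k .
$$

Harbrecht, Peters and Schneider [14, proof of Thm. 3.2] bounded the trace error of largest-diagonal pivoting for an $n\times n$ matrix by $4^mn\lambda_m$. In their experiments with Gauss kernels, the error decays at the same rate as the eigenvalues. We ask how far the factor can be reduced for such kernels if any pivoting strategy is allowed. In particular, can it be made constant?

It cannot, and the obstruction is the nesting. We call
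$$
\rho_m:=\tau(X_m)/\tau_m^*
$$
the *loss* of the pivot sequence. A lower bound for $\rho_m$ is also one for $\tau(X_m)/t_m$. "Almost all" means outside a set of natural density zero. The results are the following.

1. For the Gauss kernel, the jumping Gauss kernel and the one-dimensional version of the two-point correlation used in [14], every pivot sequence has $\rho_m\ge m^c$ for almost all $m$. Some sequence has $\rho_m=O(m^3)$ (Thm. 4.3).
2. For stationary periodic kernels with regularly decaying eigenvalues, a bounded loss is possible exactly in the case of algebraic decay (Thm. 4.5). If the Fourier coefficients decrease at least geometrically in every step, a power of $m$ is lost without any regularity assumption (Thm. 4.6).
3. For a periodic model kernel with any given exponential decay rate, the loss of largest-diagonal pivoting has the exact order $2^{s(m)}$, where $s(m)$ is the binary digit sum of $m$ (Thm. 4.1).
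4. For every sequence $(z_j)$ on the unit circle and every $q>0$, the $L^q$-mean of $p_k(z)=\prod_{j\le k}(z-z_j)$ exceeds a power of $k$ for almost all $k$ (Cor. 3.5).

The lower bounds cover randomized strategies and strategies with complete knowledge of the kernel. They are asymptotic, with very small exponents. Thus they are compatible with the experiments in [14], and with ranks proportional to the optimal ones. We work with kernel functions; the transfer to finely sampled matrices is given in Remark 4.4.

Upper bounds have advanced considerably since [14]. We refer to [7, 13] for greedy pivots, to [4, 8, 9] for random pivots, and to [11] for pivots that maximize the trace reduction. The lower bounds known to us are of two kinds. The first concerns a specific rule on a tailored matrix, as in [14, Rem. 3.3] and [4]. The second concerns all subsets of columns of a tailored matrix. It gives the factor $m+1$ at one rank [6], or the factors $m_i-m_{i-1}$ at prescribed ranks $m_1<m_2<\dots$ [5], in each case up to an arbitrarily small relative error. Such factors are large only at a sparse set of ranks. Neither kind separates the best nested pivots from the best subsets.

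Erdős asked whether $\max_{|z|=1}|p_k(z)|$ can stay bounded. Wagner [16] showed that it cannot, and Beck [1] proved that it exceeds $N^c$ for some $k\le N$. To our knowledge, power growth of the maximum on average over $k$ has recently been obtained as well; see [3] for the status of the problem. The trace error, however, leads to an $L^2$-norm. A polynomial of degree $k$ can have a maximum of order $\sqrt k$ and a bounded $L^2$-norm, so a different argument is needed. For the discrepancy of sequences, a statement about almost all $k$ is due to Tijdeman and Wagner [15].

Section 2 expresses the trace error of a model kernel by a product. Section 3 contains the central estimate for such products (Thm. 3.4). Section 4 applies it to the kernels above.

We write $C\lesssim D$ if $C/D$ is bounded by a constant which may depend on the kernel, but not on the rank or the pivots. The symbols $\gtrsim$ and $\sim$ denote the reverse and the two-sided estimate. The mean value of a $2\pi$-periodic function $g$ is $\langle g\rangle$.

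## 2. Cholesky decomposition for positive definite kernels

Let $\Omega$ be an interval or the circle $\mathbb R/2\pi\mathbb Z$, with normalized Lebesgue measure. Let $f$ be a bounded, piecewise continuous, symmetric and strictly positive definite kernel on $\Omega$. Starting from $e_\emptyset=f$, a Cholesky step with pivot $\xi\notin X$ produces the remainder
$$
e_{X\cup\{\xi\}}(x,y)=e_X(x,y)-\frac{e_X(x,\xi)\,e_X(\xi,y)}{e_X(\xi,\xi)} .
$$
The trace error is $\tau(X)=\int_\Omega e_X(x,x)\,dx$. These steps are the Gram–Schmidt process in the (complex) reproducing kernel Hilbert space of $f$. With the norm of that space,
$$
e_X(x,x)=\min_{\alpha}\Big\|f(\cdot,x)-\sum_j\alpha_jf(\cdot,x_j)\Big\|^2=\max\big\{|g(x)|^2:\|g\|\le1,\ g|_X=0\big\}. \tag{2.1}
$$
We shall use two comparison rules. If $f-a\tilde f$ is positive semi-definite for some $a>0$, then (2.1) gives $\tau(X)\ge a\tilde\tau(X)$. If $f$ is multiplied by $u(x)u(y)$ with $|u|\sim1$, then so is $e_X$, and $\tau(X)$ changes by a bounded factor.

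A stationary periodic kernel has the form
$$
f(x,y)=\sum_{k\in\mathbb Z}a_{|k|}e^{ik(x-y)} .\tag{2.2}
$$
We always assume that $a_0\ge a_1\ge\dots>0$ is summable. Then $\lambda_j=a_{\lfloor j/2\rfloor}$, and $g=\sum g_ke^{ikx}$ has the squared norm $\sum|g_k|^2/a_{|k|}$.

**Lemma 2.1.** *For the kernel (2.2), $m$ equidistant pivots give $\tau(X)\le2t_m$. Hence $\tau_m^*\sim t_m$.*

*Proof.* We may take $x_j=2\pi j/m$. The $m$ largest eigenvalues belong to a set $K$ of $m$ consecutive frequencies. Interpolation from these frequencies maps $e^{ikx}$ to $e^{ik'x}$, where $k'\in K$ and $k'\equiv k \pmod m$. Using the conjugate Lagrange functions as coefficients in (2.1), we get
$$
e_X(x,x)\le\sum_{k\notin K}a_{|k|}\,|e^{ikx}-e^{ik'x}|^2 .
$$
The right-hand side has the mean value $2t_m$. ∎

For one family of kernels the remainder is a Blaschke product, as is familiar from the theory of widths of analytic functions [10]. Given $h>0$, put $\kappa=\pi/(2h)$ and
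$$
b_h(z)=\tanh\frac{\kappa z}2\ \prod_{\nu\ge1}\tanh\frac{\kappa(2\pi\nu-z)}2\,\tanh\frac{\kappa(2\pi\nu+z)}2 .
$$
This function is odd and holomorphic for $|\operatorname{Im}z|<2h$. Its zeros there are simple and form the set $2\pi\mathbb Z$. Moreover, $b_h(z+2\pi)=-b_h(z)$, and $|b_h|=1$ on the lines $\operatorname{Im}z=\pm h$. For real $x$, set
$$
w_h(x)=e^{h/2}|b_h(x)|,\qquad w_\infty(x)=|1-e^{ix}| .
$$
The Fourier transform of $\log|\tanh(\kappa x/2)|$ is $-\pi\tanh(h\xi)/\xi$. Periodization therefore yields
$$
\log w_h(x)=-\sum_{k\ge1}\frac{\tanh(kh)}k\cos kx,\qquad \Big|\log\frac{w_h}{w_\infty}\Big|\le\frac2{e^{2h}-1}. \tag{2.3}
$$
In particular, $\langle\log w_h\rangle=0$. The definition also gives
$$
\prod_{j=1}^{n}w_h\Big(x-\frac{2\pi j}n\Big)=w_{nh}(nx). \tag{2.4}
$$
Both formulas remain valid for $h=\infty$.

**Lemma 2.2.** *Let $f_h$ be the kernel (2.2) with $a_k=1/\cosh(2hk)$. For any $m$ pivots,*
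$$
e_X(x,x)=\gamma_m\,e^{-mh}\prod_{j=1}^mw_h(x-x_j)^2,\qquad \gamma_m:=\sum_{k\in\mathbb Z+m/2}\frac1{\cosh(2hk)}\ge\frac{e^{-2h}}h .
$$

*Proof.* Let $\mathcal H_m$ consist of the functions $g(z)=\sum_{k\in\mathbb Z+m/2}g_ke^{ikz}$ which are holomorphic for $|\operatorname{Im}z|<h$ and have finite squared norm
$$
\sum_k|g_k|^2\cosh(2hk)=\lim_{y\uparrow h}\tfrac12\big\langle|g(\cdot+iy)|^2+|g(\cdot-iy)|^2\big\rangle .
$$
The reproducing kernel of $\mathcal H_0$ is $f_h$. Multiplication by $\prod_jb_h(z-x_j)$ maps $\mathcal H_m$ isometrically onto the subspace of $\mathcal H_0$ that vanishes on $X$. The maximum of $|g(x)|^2$ over the unit ball of $\mathcal H_m$ is $\gamma_m$, so (2.1) gives the formula. Finally, $\gamma_m\ge2\int_1^\infty e^{-2ht}\,dt=e^{-2h}/h$. ∎

## 3. Products with nested zeros

Fix $0<h\le\infty$, an exponent $0<q\le2$, and real numbers $x_1,x_2,\dots$, which need not be distinct. Put
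$$
W_k(x)=\prod_{j=1}^kw_h(x-x_j),\qquad k\ge0 .
$$
Jensen's inequality gives $\langle W_k^q\rangle\ge1$. By (2.3) and (2.4), equidistant points attain this bound up to a constant. Can the initial segments of a single sequence do nearly as well?

We show that they cannot by continuing $\log W_k$ into the complex plane, where for most $k$ it must oscillate on many scales. The principle that such oscillation forces large integral means comes from the study of Bloch functions by Jones and Makarov, see [12]. Here the oscillation is produced by the nesting.

For now let $h<\infty$. For $z=x+iy$ with $0<y\le h$, define
$$
v_k(z)=\sum_{j=1}^k\Big(\log|b_h(z-x_j)|+\frac{h-y}2\Big).
$$
This function is harmonic and $2\pi$-periodic, and it vanishes for $y=h$. The function $e^{v_k}$ extends continuously to the real axis, where it equals $W_k$. For real $t$ we have
$$
\varphi_t(y):=\partial_y\log\Big|\tanh\frac{\kappa(t+iy)}2\Big|=\frac{\kappa\cosh(\kappa t)\sin(\kappa y)}{\sinh^2(\kappa t)+\sin^2(\kappa y)}>0 .\tag{3.1}
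$$
The mean of $v_k$ on a horizontal line is affine in $y$. It vanishes at $y=h$, and by monotone convergence it tends to $\langle\log W_k\rangle=0$ as $y\downarrow0$. Hence
$$
\langle v_k(\cdot+iy)\rangle=0,\qquad 0<y\le h. \tag{3.2}
$$

We call an index $k\ge0$ *flat at* $z$ if
$$
y\,|\partial_yv_k(z)|\le\tfrac1{40}\qquad\text{and}\qquad y^2|\partial_y^2v_k(z)|\le\tfrac1{40}.
$$

**Lemma 3.1.** *Let $0<y\le h/3$ and $\frac14\le(l-k)y\le\frac34$. Then $k$ and $l$ are not both flat at $z=x+iy$.*

*Proof.* The function $\varphi=\partial_y(v_l-v_k)+(l-k)/2$ is the sum of the terms $\varphi_t$ with $t=x-x_j-2\pi\nu$, where $k<j\le l$ and $\nu\in\mathbb Z$. Put $s=y\varphi$. From (3.1) we obtain
$$
\partial_y\varphi_t=\kappa\cot(\kappa y)\,\varphi_t\,(1-2r_t),\qquad r_t:=\frac{\sin^2(\kappa y)}{\sinh^2(\kappa t)+\sin^2(\kappa y)}\le y\varphi_t\le s .
$$
Summation gives
$$
y^2\partial_y^2(v_l-v_k)\ge\kappa y\cot(\kappa y)\,s(1-2s). \tag{3.3}
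$$
Suppose that both indices are flat. Then $|s-(l-k)y/2|\le\frac1{20}$, so that $\frac3{40}\le s\le\frac{17}{40}$ and $s(1-2s)\ge\frac{51}{800}$. Since $\kappa y\le\pi/6$, we also have $\kappa y\cot(\kappa y)\ge0.9$. Thus the right-hand side of (3.3) exceeds $\frac1{20}$, whereas the left-hand side is at most $\frac1{20}$. ∎

**Lemma 3.2.** *Let $0<y\le h/3$ and $\delta=(q/2000)^2$. If $k$ is not flat at $z=x+iy$, then the mean of $e^{qv_k/2}$ over the circle with center $z$ and radius $y/2$ is at least $(1+\delta)e^{qv_k(z)/2}$.*

*Proof.* Write $v_k=\operatorname{Re}V$ with $V$ holomorphic, and expand
$$
g(\zeta)=\exp\Big(\frac q4\big(V(z+iy\zeta/2)-V(z)\big)\Big)=1+g_1\zeta+g_2\zeta^2+\cdots .
$$
By Parseval's identity, the mean in question is at least $(1+|g_1|^2+|g_2|^2)e^{qv_k(z)/2}$. Expanding $\operatorname{Re}\log g$ for real $\zeta$ shows that
$$
\operatorname{Re}g_1=\frac q8\,y\,\partial_yv_k(z),\qquad \operatorname{Re}\Big(g_2-\frac{g_1^2}2\Big)=\frac q{32}\,y^2\partial_y^2v_k(z).
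$$
If both $|g_1|$ and $|g_2|$ were less than $q/2000$, then $k$ would be flat at $z$. ∎

The next lemma combines the exclusions of Lemma 3.1 over many scales.

**Lemma 3.3.** *Let $0\le n_0\le n$ be integers and let $0<\chi<1$. For $n_0\le j<n$, let $F_j\subset\mathbb Z$ be a set in which no two elements have a distance in $[3^j/2,\,3^{j+1}/2]$. Let $\nu_n(k)$ count the $j\in[n_0,n)$ with $k\notin F_j$. Then every set $K$ of $N\ge3^n$ consecutive integers satisfies*
$$
\frac1N\sum_{k\in K}\chi^{\nu_n(k)}\le2\Big(\frac{1+\chi}2\Big)^{n-n_0}.
$$

*Proof.* Let $Q_n\subset[0,3^n/2)$ consist of the $2^{n-n_0}$ subset sums of $3^{n_0},\dots,3^{n-1}$. We claim that
$$
\sum_{k\in l+Q_n}\chi^{\nu_n(k)}\le(1+\chi)^{n-n_0}\qquad\text{for all }l\in\mathbb Z. \tag{3.4}
$$
This is trivial for $n=n_0$. The set $l+Q_{n+1}$ consists of the halves $l+Q_n$ and $l+3^n+Q_n$. Any two points from different halves have a distance in $[3^n/2,3^{n+1}/2]$. So one half is disjoint from $F_n$, and all of its terms gain a factor $\chi$. This proves (3.4) by induction.

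Now sum (3.4) over the at most $2N$ integers $l\in K-Q_n$. Every $k\in K$ occurs $2^{n-n_0}$ times. ∎

**Theorem 3.4.** *Let $c_0=10^{-7}$, $0<q\le2$ and $0<h\le\infty$. For every real sequence $(x_j)$ and every set $K$ of $N$ consecutive nonnegative integers,*
$$
\frac1N\sum_{k\in K}\frac1{\langle W_k^q\rangle}\le3\,\big(N\min\{1,h\}\big)^{-c_0q^2}.
$$

*Proof.* By (2.3), the case $h=\infty$ follows by passing to the limit. Let $h<\infty$ and $M=N\min\{1,h\}$. Since the left-hand side is at most $1$, we may assume $M\ge81$.

Let $n_0$ be minimal with $3^{n_0}\ge N/\sqrt M$, and let $n$ be maximal with $3^n\le N$. Put $y_j=3^{-j}/2$. Then
$$
3^{n-n_0}\ge\frac{\sqrt M}9\ge1,\qquad\sum_{j\ge n_0}\frac{y_j}h\le\frac3{4\sqrt M}. \tag{3.5}
$$
In particular, $y_j\le h/3$ for $j\ge n_0$.

Let $H_k$ be the periodic harmonic function in $0<y<h$ with the boundary values of $e^{qv_k}$. Since $e^{qv_k}$ is subharmonic, the quotient
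$$
R_k=e^{qv_k}/H_k
$$
satisfies $0<R_k\le1$ for $0<y\le h$. On any such horizontal line, (3.2), Jensen's inequality and the Cauchy–Schwarz inequality give
$$
1\le\langle e^{qv_k/2}\rangle^2\le\langle H_k\rangle\langle R_k\rangle .
$$
Here $\langle H_k\rangle$ is a convex combination of $1$ and $\langle W_k^q\rangle\ge1$. Consequently,
$$
\frac1{\langle W_k^q\rangle}\le\langle R_k(\cdot+iy_{n_0})\rangle. \tag{3.6}
$$

We now estimate $R_k$ one scale at a time. Let $\operatorname{Im}z=y_j$ with $j\ge n_0$, and let $\omega_z$ be the harmonic measure at $z$ of the strip $y_{j+1}<y<h$. The Cauchy–Schwarz inequality gives
$$
\Big(\int e^{qv_k/2}\,d\omega_z\Big)^2\le H_k(z)\int R_k\,d\omega_z .
$$
The disc bounded by the circle of Lemma 3.2 lies in this strip. By subharmonicity, the integral on the left is at least the mean over that circle, which in turn is at least $e^{qv_k(z)/2}$.

Put $\chi=(1+\delta)^{-2}$. Let $\chi_k(z)=1$ if $k$ is flat at $z$, and $\chi_k(z)=\chi$ otherwise. The line $y=h$ has harmonic measure $(y_j-y_{j+1})/(h-y_{j+1})\le y_j/h$. Lemma 3.2 thus yields
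$$
R_k(z)\le\chi_k(z)\int_{\operatorname{Im}\zeta=y_{j+1}}R_k(\zeta)\,d\omega_z(\zeta)+\frac{y_j}h .
$$
We iterate this for $j=n_0,\dots,n-1$ and use $R_k\le1$ at the end. For $\operatorname{Im}z=y_{n_0}$, we arrive at
$$
R_k(z)\le\int\prod_{j=n_0}^{n-1}\chi_k(z_j)\,d\mu_z+\frac3{4\sqrt M}. \tag{3.7}
$$
Here $\mu_z$ is a measure of mass at most one on the paths $z=z_{n_0},\dots,z_n$ with $\operatorname{Im}z_j=y_j$. It does not depend on $k$.

For a fixed path, let $F_j$ be the set of indices that are flat at $z_j$. By Lemma 3.1, these sets satisfy the hypothesis of Lemma 3.3, and the integrand in (3.7) is $\chi^{\nu_n(k)}$. Averaging (3.6) and (3.7) over $K$, we find
$$
\frac1N\sum_{k\in K}\frac1{\langle W_k^q\rangle}\le2\Big(\frac{1+\chi}2\Big)^{n-n_0}+\frac3{4\sqrt M}.
$$
Since $\delta\le10^{-6}$, we have $(1+\chi)/2\le1-0.9\,\delta\le3^{-0.8\delta}$. By (3.5), the right-hand side is at most $3M^{-0.4\delta}$, and $0.4\,\delta=c_0q^2$. ∎

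Taking $h=\infty$ and counting the small means gives the following extension of Beck's theorem.

**Corollary 3.5.** *Let $|z_j|=1$, $p_k(z)=\prod_{j\le k}(z-z_j)$ and $0<q\le2$. Then*
$$
\frac1{2\pi}\int_0^{2\pi}|p_k(e^{ix})|^q\,dx\ge N^{c_0q^2/2}
$$
*for all but at most $3N^{1-c_0q^2/2}$ degrees $k<N$.*

## 4. Applications and results

### 4.1. Pivoting on the largest diagonal entry

The algorithm of [14] chooses as its next pivot a maximizer of $e_X(x,x)$. For the kernel $f_h$ of Lemma 2.2, the order of its loss can be determined exactly. Since $\lambda_m\sim e^{-mh}$, the decay assumption of [14, Thm. 3.2] holds if $h>\log4$. The pivots have the binary structure known for Leja points of the disc [2]. By an *$n$-grid* we mean a set of $n$ equidistant points on the circle.

**Theorem 4.1.** *For the kernel $f_h$, every run of largest-diagonal pivoting satisfies*
$$
\rho_m\sim\tau(X_m)/t_m\sim2^{s(m)} .
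$$

*Proof.* By Lemma 2.2, $x_1$ is arbitrary and $x_{m+1}$ maximizes $W_m$. The function $\log w_h$ is strictly concave on $(0,2\pi)$, as each of its $\log|\tanh|$ terms is. It is also symmetric about $\pi$, which is therefore its only maximizer.

We claim that the first $2^n$ pivots of every run form a $2^n$-grid. This is trivial for $n=0$. Assume it for some $n$. By (2.4), $W_{2^n}$ is maximal exactly on the set $G$ of midpoints of this grid, so $x_{2^n+1}\in G$.

Suppose that $x_{2^n+1},\dots,x_{2^n+l}$, where $1\le l<2^n$, is itself the beginning of a run. By the induction hypothesis, all maximizers of the product belonging to these $l$ points lie in $G$. They are therefore precisely the maximizers of $W_{2^n+l}$. It follows that the whole second block of $2^n$ pivots is the beginning of a run, and so it fills $G$. This proves the claim.

Write $m=2^{n_1}+\dots+2^{n_s}$ with $n_1>\dots>n_s$. The same argument shows that $X_m$ is a disjoint union of grids of sizes $2^{n_1},\dots,2^{n_s}$. We apply (2.4) to each grid. The error bounds in (2.3) for the parameters $2^nh$ are summable over $n$, whence
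$$
W_m(x)\sim\Big|\prod_{j=1}^s\big(1-e^{i2^{n_j}(x-\xi_j)}\big)\Big| \tag{4.1}
$$
with certain shifts $\xi_j$. The product expands into $2^s$ distinct frequencies with unimodular coefficients. Thus $\langle W_m^2\rangle\sim2^s$. Lemmas 2.1 and 2.2, together with $t_m\sim e^{-mh}$, complete the proof. ∎

The loss is thus of order $m$ for $m=2^n-1$, and it is $m^{1/2+o(1)}$ for almost all $m$.

### 4.2. Gauss kernels and a two-point correlation

Let $\sigma>0$. On $[0,1]$ we consider, up to constant factors, the following kernels from [14, Sect. 4]:
$$
e^{-|x-y|^2/\sigma^2},\qquad u(x)u(y)\,e^{-|x-y|^2/\sigma^2},\qquad\frac1{\sigma+|x-y|^2}. \tag{4.2}
$$
The second is the jumping Gauss kernel, with $u=1$ on $[0,\frac12)$ and $u=-\frac12$ on $[\frac12,1]$. We first reduce their trace errors to the products of Section 3.

**Lemma 4.2.** *For each kernel in (4.2), there are $h\in(0,\infty]$, numbers $\mu_m>0$, an integer $m_0$, and an even $2\pi$-periodic function $\Phi$ mapping $[0,\pi]$ bijectively onto the interval, with the following property. Let $X$ consist of $m\ge m_0$ distinct points $\Phi(\theta_j)$, and put*
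$$
W(\theta)=\prod_{j=1}^mw_h(\theta-\theta_j)\,w_h(\theta+\theta_j).
$$
*Then $\tau(X)\gtrsim\mu_m\langle W^{1/2}\rangle^2$. If $|\sum_j\cos\theta_j|\le1$, then also $\tau(X)\lesssim\mu_m\langle W^2\rangle$.*

*Proof.* We pass to the interval $[-1,1]$, which only changes $\sigma$ and constant factors. Put $I=\langle W^{1/2}\rangle\ge1$. The function $W$ is even, and $(\sin\theta)^{-1/3}$ is integrable on $[0,\pi]$. Hölder's inequality therefore gives
$$
I^4\lesssim\int_0^\pi W^2\sin\theta\,d\theta\lesssim\langle W^2\rangle. \tag{4.3}
$$

*The Gauss kernels.* By the second comparison rule, it suffices to treat the kernel $e^{axy}$ with $a>0$. Its squared norm is $\|\sum g_kx^k\|^2=\sum|g_k|^2k!/a^k$. We choose
$$
h=\infty,\qquad\Phi=\cos,\qquad\mu_m=\frac{(a/4)^m}{m!}.
$$
Let $m$ be so large that $r:=\sqrt{ea/m}\le\frac12$. Write $x_j=\cos\theta_j$, $S=\sum_jx_j$ and $p(x)=\prod_j(x-x_j)$. Then $W(\theta)=2^m|p(\cos\theta)|$.

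For the lower bound, expand $\prod_j(1-x_jz)=\sum_kd_kz^k$. We use $m!/(m-k)!\ge(m!)^{k/m}\ge(m/e)^k$, Parseval's identity, and $|1-\zeta|^2\le\exp(-2\operatorname{Re}\zeta+|\zeta|^2)$ to obtain
$$
\|p\|^2=\sum_{k=0}^md_k^2\frac{(m-k)!}{a^{m-k}}\le\frac{m!}{a^m}\sum_kd_k^2r^{2k}\le\frac{m!}{a^m}e^{2r|S|+mr^2}\lesssim\frac{m!}{a^m}e^{|S|}.
$$
By (2.3), $\langle(1\mp\cos\theta)\log W\rangle=\pm S$. Jensen's inequality for the probability densities $1\mp\cos\theta\le2$ shows that $e^{|S|/2}\le2I$. Inserting $g=p/\|p\|$ into (2.1) and using (4.3), we conclude that
$$
\tau(X)\gtrsim\mu_me^{-|S|}I^4\gtrsim\mu_mI^2 .
$$

For the upper bound, let $|S|\le1$, and let $g$ vanish on $X$ with $\|g\|\le1$. Fix $x_0\in[-1,1]$. Newton's formula gives $g(x_0)=p(x_0)\,g[x_0,\dots,x_m]$. The divided difference of $x^{m+k}$ at these points is the coefficient $D_k$ in $\prod_{j=0}^m(1-x_jz)^{-1}=\sum_kD_kz^k$. By the Cauchy–Schwarz inequality,
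$$
|g[x_0,\dots,x_m]|^2\le\sum_{k\ge0}D_k^2\frac{a^{m+k}}{(m+k)!}\le\frac{a^m}{m!}\sum_{k\ge0}D_k^2r^{2k}\le\frac{a^m}{m!}\,e^{4r+2(m+1)r^2}.
$$
The last step uses Parseval's identity, $|S+x_0|\le2$, and $|\log(1-\zeta)+\zeta|\le|\zeta|^2$ for $|\zeta|\le\frac12$. The exponential factor is bounded, so (2.1) and (4.3) give $\tau(X)\lesssim\mu_m\langle W^2\rangle$.

*The rational kernel.* Put $a=\pi/(2\sqrt\sigma)$. The Fourier transforms of $1/(\sigma+x^2)$ and $1/\cosh(ax)$ are positive multiples of $e^{-\sqrt\sigma|\xi|}$ and $1/\cosh(\sqrt\sigma\xi)$. These are comparable. By the first comparison rule, it suffices to treat
$$
\frac1{\cosh(a(x-y))}=\frac{\sqrt{1-s^2}\sqrt{1-s'^2}}{1-ss'},\qquad s=\tanh(ax),\quad s'=\tanh(ay).
$$
A direct computation shows that the Cholesky step with pivot $s_j$ multiplies this kernel by $B_j(s)B_j(s')$, where $B_j(s)=(s-s_j)/(1-s_js)$. With $r=\tanh a$, it follows that
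$$
\tau(X)\sim\int_{-r}^r\prod_{j=1}^mB_j(s)^2\,ds. \tag{4.4}
$$

As $h$ runs from $0$ to $\infty$, the number $b_{2h}(\pi)$ passes continuously from $1$ to $0$. Choose $h$ with $b_{2h}(\pi)=r$, and set $T(z)=b_{2h}(2z+\pi)$. This function is even, $2\pi$-periodic, and unimodular for $\operatorname{Im}z=\pm h$. It has two zeros per period between these lines. By Rouché's theorem, it takes every value of the open unit disc exactly twice per period there.

The two preimages of $T(\theta)$, counted with multiplicity, are thus $\pm\theta$. Hence $T$ maps $[0,\pi]$ bijectively onto $[-r,r]$, and the only zeros of $T'$ in $[0,\pi]$ are simple zeros at the endpoints. In particular, $|T'(\theta)|\sim\sin\theta$.

Define $\Phi$ by $\tanh(a\Phi)=T$, so that $s_j=T(\theta_j)$. The quotient of $B_j(T(z))$ and $b_h(z-\theta_j)b_h(z+\theta_j)$ is periodic, holomorphic and free of zeros in the strip, and it is unimodular on the boundary. By the maximum principle, it is unimodular throughout. So (4.4) becomes
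$$
\tau(X)\sim e^{-2mh}\int_0^\pi W^2\sin\theta\,d\theta .
$$
Both assertions follow from (4.3) with $\mu_m=e^{-2mh}$. ∎

**Theorem 4.3.** *Let $f$ be one of the kernels (4.2), and let $c=c_0/6$. For every pivot sequence and every $N$,*
$$
\tau(X_m)\ \ge\ m^c\,\tau_m^*\ \ge\ m^c\sum_{k>m}\lambda_k
$$
*holds for all but $O(N^{1-c})$ ranks $m\le N$. The implied constant depends only on the kernel. On the other hand, there is a pivot sequence with $\tau(X_m)\lesssim m^3\tau_m^*$ for all $m\ge1$.*

*Proof.* The finitely many ranks $m<m_0$ can be ignored. For $\theta_j=(2j-1)\pi/(2m)$, the points $\pm\theta_j$ form a $2m$-grid, and $\sum_j\cos\theta_j=0$. Then $W\lesssim1$ by (2.3) and (2.4). Since $\langle W^{1/2}\rangle\ge1$ for all pivot sets, Lemma 4.2 shows that $\tau_m^*\sim\mu_m$.

Now let $\Phi(\theta_1),\Phi(\theta_2),\dots$ be any pivot sequence, and form the products $W_k$ for the sequence $\theta_1,-\theta_1,\theta_2,-\theta_2,\dots$. Lemma 4.2 gives $\rho_m\gtrsim\langle W_{2m}^{1/2}\rangle^2$. Theorem 3.4 with $q=\frac12$ then implies
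$$
\sum_{m_0\le m\le N}\rho_m^{-1/2}\lesssim N^{1-c_0/4}.
$$
Each rank with $\rho_m<m^c$ contributes at least $N^{-c/2}$ to this sum. The number of such ranks is therefore $\lesssim N^{1-c_0/4+c/2}=N^{1-c}$.

For the last assertion, let $(\theta_j)$ be a run from Theorem 4.1 with $\theta_1/\pi$ irrational. All $\theta_j$ lie in $\theta_1+\pi\mathbb Q$, so the points $\Phi(\theta_j)$ are distinct. The first $m$ angles split into $s(m)$ grids whose sizes are distinct powers of two. Only a grid of size one contributes to $\sum_j\cos\theta_j$, so this sum has modulus at most one.

The product $U(\theta)=\prod_{j\le m}w_h(\theta-\theta_j)$ satisfies (4.1), also if $h=\infty$. Hence $U\lesssim2^{s(m)}$ and $\langle U^2\rangle\lesssim2^{s(m)}$. As $W(\theta)=U(\theta)U(-\theta)$, we obtain $\langle W^2\rangle\lesssim8^{s(m)}\le(m+1)^3$. Lemma 4.2 completes the proof. ∎

**Remark 4.4.** Consider the matrix $[f(\xi_i,\xi_j)/n]$ on $n$ equidistant points. Its trace error is a Riemann sum for $\tau(X)$. By (2.1), the functions $e_X(x,x)$ form a bounded equicontinuous family (on either half of the interval for the jumping kernel). The Riemann sums therefore converge uniformly in $X$. Moreover, $\tau$ depends continuously on $m$ distinct pivots, and $\tau_m^*\ge t_m>0$. Thus, for each $N$ and all sufficiently large $n$, the lower bound of Theorem 4.3 holds for every pivot order of this matrix, relative to its best $m$ columns, with $m^c/2$ in place of $m^c$.

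### 4.3. Stationary periodic kernels

We finally determine which decay rates permit a bounded loss. Let $a_k=e^{-\psi(k)}$ be summable, where $\psi\in C^1[0,\infty)$ is increasing. We call the decay *regular* if $\psi$ is concave and the local algebraic order
$$
\beta(t)=t\,\psi'(t)
$$
is nondecreasing. Examples are $(1+k)^{-\alpha}$ with $\alpha>1$, and $\exp(-b(1+k)^\alpha)$ with $b>0$ and $0<\alpha\le1$. For regular decay, $\beta$ is bounded exactly if the decay is algebraic, that is, if $a_k\gtrsim(1+k)^{-\alpha}$ for some $\alpha$.

**Theorem 4.5.** *Let the kernel (2.2) have regular decay. If $\beta$ is bounded, then some pivot sequence satisfies $\tau(X_m)\lesssim t_m$. If $\beta$ is unbounded, then every pivot sequence satisfies $\rho_m\ge\beta(m)^{c_0}$ for almost all $m$.*

*Proof.* If $\beta$ is bounded, then $\lambda_k\lesssim\lambda_{2k}$, and hence $t_m\lesssim t_{2m}$. Choose the pivots such that each $X_{2^n}$ is a grid. For $2^n\le m<2^{n+1}$, Lemma 2.1 gives $\tau(X_m)\le2t_{2^n}\lesssim t_m$.

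Let $\beta$ be unbounded, and write $a(t)=e^{-\psi(t)}$. Fix an integer $l$ with $B:=\beta(l/2)\ge4$, and put
$$
h=\frac Bl=\frac{\psi'(l/2)}2,\qquad N=\Big\lceil\frac l{\sqrt B}\Big\rceil,\qquad K=\{l,\dots,l+N-1\}.
$$
Then $N\le l$ and $h\le\psi'(0)/2$. The constants below do not depend on $l$.

The concave function $\psi$ lies below its tangent at $l/2$. Therefore,
$$
a_k\ge a(l/2)\,e^{lh}e^{-2hk}\ge\frac{a(l/2)\,e^{lh}}{2\cosh(2hk)} .
$$
The first comparison rule and Lemma 2.2 give
$$
\tau(X_m)\gtrsim h^{-1}a(l/2)\,e^{-(m-l)h}\langle W_m^2\rangle .
$$
For $m\in K$, the monotonicity of $\beta$ and the inequality $\log(1+t)\ge t-t^2/2$ yield
$$
\psi(m/2)-\psi(l/2)\ge B\log(m/l)\ge(m-l)h-\tfrac12 .
$$
Thus $\tau(X_m)\gtrsim h^{-1}a(m/2)\langle W_m^2\rangle$. Likewise, $a(t)\le a(m/2)(2t/m)^{-B}$ for $t\ge m/2$, so that
$$
t_m\le2\sum_{k\ge m/2}a_k\le2a(m/2)\Big(1+\frac{m/2}{B-1}\Big)\lesssim h^{-1}a(m/2).
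$$
By Lemma 2.1, it follows that $\rho_m\gtrsim\langle W_m^2\rangle$ on $K$. Since $N\min\{1,h\}\gtrsim\sqrt B$, Theorem 3.4 with $q=2$ shows that the average of $1/\rho_m$ over $K$ is $\lesssim B^{-2c_0}$.

For large $L$, cover the integers in $[L,2L)$ by successive sets $K$ of this kind. They lie in $[L,4L)$. Each has $B\ge\beta(L/2)\ge\beta(2L)/4$, the last step by concavity. Hence
$$
\sum_{L\le m<2L}\frac1{\rho_m}\lesssim L\,\beta(2L)^{-2c_0}.
$$
The number of $m\in[L,2L)$ with $\rho_m<\beta(m)^{c_0}$ is therefore $\lesssim L\,\beta(2L)^{-c_0}=o(L)$. ∎

For geometric or faster decay, no regularity is needed.

**Theorem 4.6.** *Suppose that $a_{k+1}\le r^2a_k$ in (2.2) for all $k$, where $0<r<1$, and put $\eta=(1-r)/(1+r)$. Then every pivot sequence satisfies $\rho_m\ge m^{c_0\eta}$ for almost all $m$.*

*Proof.* Let $n=\lceil m/2\rceil$, so that $t_m\lesssim a_n$. Put
$$
p(z)=\prod_{j\le m}(1-e^{-ix_j}z)=\sum_kd_kz^k,\qquad I_m=\langle|p(e^{ix})|^2\rangle .
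$$
The function $g(x)=e^{-inx}p(e^{ix})$ vanishes on $X_m$. We have $|d_k|=|d_{m-k}|$ and $a_n/a_{|k-n|}\le r^{2\min\{k,m-k\}}$ for $0\le k\le m$. Therefore,
$$
\|g\|^2\le\frac2{a_n}\sum_k|d_k|^2r^{2k}\le\frac2{a_n}\max_{|z|=r}|p(z)|^2 .
$$
For $|z|=r$, the Poisson kernel $P_z$ has mean one and lies between $\eta$ and $1/\eta$. Since $\log|p|$ has mean zero on the unit circle,
$$
\log|p(z)|^2=\big\langle(P_z-\eta)\log|p(e^{ix})|^2\big\rangle .
$$
Jensen's inequality for the bounded density $(P_z-\eta)/(1-\eta)$ gives $|p(z)|^2\lesssim I_m^{1-\eta}$. By (2.1) and Lemma 2.1, we obtain $\rho_m\gtrsim I_m^\eta$. Corollary 3.5 with $q=2$ shows that $I_m\ge m^{2c_0}$ for almost all $m$, which proves the assertion. ∎

**Remark 4.7.** The best exponent remains open. For the kernel $f_h$, consider the supremum of all $c$ such that every pivot sequence has $\rho_m\ge m^c$ for almost all $m$. It is positive by Theorem 4.6 and at most $\frac12$ by Theorem 4.1.
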